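# Guarded GAP: Information Pooling with Arbitrarily Dependent Auxiliary Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The GAP procedure groups hypotheses by auxiliary statistics, each constructed to be uncorrelated with its own test statistic. This paper asks how finely such statistics can be used when they are jointly normal with the tests and nothing else is known about their dependence. We give three answers. First, their ranks are of no use. In the standard two-groups model, every valid rank-based procedure makes the same number of rejections, in distribution, as a valid procedure that ignores them. Second, their values can be used up to a sharp resolution. With $m^{\vartheta}$ signals among $m$ tests and a grid of $m^{\nu}$ cutoffs, the worst-case false discovery rate of GAP jumps from the nominal level to one at $\nu=\max(\vartheta/4,\,3\vartheta/2-1)$. Third, this limit disappears if each group is counted together with a guard band of width $h$. Cutoffs and weights may then depend on the data in any way, provided the number of discoveries is slightly larger than $h^{-2}$, and this order cannot be improved. The main tool is a dimension-free tail inequality for selected Gaussian exceedances.

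**Keywords:** covariate-assisted inference; dependent tests; false discovery rate; independent filtering; phase transition; uncorrelated screening.

## 1 Introduction

Large-scale testing problems often come with a second statistic that indicates where the signals are likely to be. For $1\le i\le m$, let $T_i$ be a primary statistic that is standard normal under the null hypothesis $H_{0,i}$, and let $S_i$ be an auxiliary statistic. In a comparison of two sparse vectors, $T_i$ is a standardized difference and $S_i$ is a standardized weighted sum. The weight in the sum is chosen so that

$$\mathrm{Cov}(T_i,S_i)=0\quad\text{under }H_{0,i}.\tag{1.1}$$

The GAP procedure of Xia, Cai and Sun (2020) cuts the range of the $S_i$ into intervals, gives each interval a weight, and applies the procedure of Benjamini and Hochberg (1995, BH) to the weighted $p$-values. The cutoffs are searched on a grid whose resolution is set by a large integer $N$.

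The analyst can enforce (1.1), but has no such control over $\mathrm{Cov}(S_i,S_j)$ or $\mathrm{Cov}(T_i,S_j)$. These can be far from zero even when the tests are nearly independent, as two examples show.

*Comparison with a large reference sample.* Let $X_i$ and $X_i'$ be the standardized errors of two independent sample means, and let the second sample contribute a fraction $c^2$ of the variance of their difference. Under the null,

$$T_i=\sqrt{1-c^2}\,X_i-cX_i',\qquad S_i-\mathbb ES_i=cX_i+\sqrt{1-c^2}\,X_i'.\tag{1.2}$$

For small $c$, dependence in the reference sample barely affects the tests but dominates the auxiliary statistics.

*Removal of a shared baseline.* A noisy baseline subtracted from both conditions cancels from the differences and remains in the sums, together with any batch effects it carries.

### 1.1 How finely can one group?

Condition (1.1) alone can be badly insufficient. Let the $T_i$ be independent $N(0,1)$ variables and put

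$$S_i=-(m-1)^{-1/2}\sum_{j\ne i}T_j .\tag{1.3}$$

Each $S_i$ is standard normal and independent of $T_i$, yet the two sequences have the same ranks. Keep the fraction $\alpha/4$ of hypotheses with the largest $S_i$, and apply BH at level $\alpha$ to them. With probability tending to one all are rejected, and every rejection is false.

The leak in (1.3) is confined to differences of order $m^{-1/2}$ between the $S_i$. This raises the question of the paper: *down to what resolution does (1.1) make an auxiliary statistic safe to use?*

### 1.2 Our Contributions

We show that the leak is always a boundary effect. The number of small null $p$-values in a group is controlled by the size of a slightly enlarged group, with an error that does not depend on $m$ (Theorem 1). Changing only the normalization of the weights then gives asymptotic false discovery rate (FDR) control with no condition on the dependence of the $S_i$ (Theorem 2). Conversely, no procedure based on ranks can benefit from the $S_i$ (Theorem 3), and GAP itself has a phase transition in $N$ (Theorem 4).

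Earlier guarantees restrict the joint law much further. Liu (2014), who introduced uncorrelated screening and its grid, assumes that each coordinate depends on boundedly many others. Xia et al. (2020) require weak dependence within each sample. Both hold $N$ fixed. Cai et al. (2019) treat independent pairs. Li and Barber (2019) allow dependent Gaussian tests but regard the side information as fixed. Ignatiadis and Huber (2021) require each null $p$-value to be independent of all the covariates.

Coordinatewise independence is the criterion of independent filtering (Bourgon et al., 2010). Ignatiadis and Huber (2021) show by an example with four hypotheses that it does not give exact FDR control for weighted BH. If each weight is itself independent of its $p$-value, one can control the familywise error, or control the FDR after converting $p$-values to e-values (Ignatiadis et al., 2024). Sengupta and Janson (2026) construct such weights in linear models, and support their use in BH empirically. The weights of GAP lack even this independence, because they are normalized and optimized on the same data. We know of no earlier guarantee for BH with learned weights that leaves the remaining covariances of the $S_i$ unrestricted.

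### 1.3 Notation and Definitions

Let $\mathcal H_0$ be the set of true nulls, $G(t)=2\{1-\Phi(t)\}$ and $p_i=G(|T_i|)$. For $I\subset\mathbb R$, write $I^h=I+[-h,h]$ and

$$\bar M(I)=|\{i\le m:S_i\in I\}|,\qquad M(I)=|\{i\in\mathcal H_0:S_i\in I\}|,$$
$$V(I,t)=|\{i\in\mathcal H_0:S_i\in I,\ |T_i|\ge t\}|.$$

A procedure with $R$ rejections, $V$ of them false, has $\mathrm{FDP}=V/(R\vee1)$ and $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$. Its power is the expected fraction of non-nulls rejected. The level $\alpha\in(0,1)$ is fixed, and limits are as $m\to\infty$.

### 1.4 Organization of the Paper

Section 2 describes the procedure and Section 3 establishes its validity. Section 4 gives the limits of unguarded grouping. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Guarded GAP

### 2.1 Conditions on $(T_i,S_i)$

(G1) **Uncorrelated Normal Pairs:** The variables $\{(T_i,S_i):i\in\mathcal H_0\}$ are jointly normal, with $T_i\sim N(0,1)$, $\mathrm{Var}(S_i)=1$ and $\mathrm{Cov}(T_i,S_i)=0$.

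(G2) **Weakly Dependent Tests:** For some $D\ge1$ and $\rho\ge0$, the largest eigenvalue of the covariance matrix of $(T_i)_{i\in J}$ is at most $D+\rho|J|$, for every $J\subset\mathcal H_0$.

The means of the $S_i$, all their other covariances, and the non-null statistics are unrestricted. Condition (G2) holds with $\rho=0$ if the covariance matrix of the tests has bounded spectrum. It also holds if each of its rows has at most $D$ entries exceeding $\rho$ in absolute value.

### 2.2 The Guarded GAP Procedure

Fix a number of groups $K$, a band width $h\ge0$, a floor $\epsilon_0\in(0,1/2]$, and a set of candidate cutoffs $\mathcal X\subset[-4\sqrt{\log m},4\sqrt{\log m}]$.

**Step 1 (Grouping).** Choose at most $K-1$ cutoffs from $\mathcal X$, possibly none. They divide $\mathbb R$ into intervals $I_l=(\lambda_{l-1},\lambda_l]$.

**Step 2 (Guarded adjusting).** Let $\hat\pi_l$ be the estimate $1-2|\{i:S_i\in I_l,\ p_i>1/2\}|/\bar M(I_l)$ of Storey (2002), clipped to $[\epsilon_0,1-\epsilon_0]$. For an empty group put $\hat\pi_l=\epsilon_0$. With $o_l=\hat\pi_l/(1-\hat\pi_l)$, set

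$$w_l=\frac{m\,o_l}{\sum_j\bar M(I_j^h)\,o_j}.\tag{2.1}$$

**Step 3 (Pooling).** Apply BH at level $\alpha$ to the values $\min(p_i/w_l,1)$, where $S_i\in I_l$. Report the grouping with the most rejections.

GAP is the case $h=0$ and $\mathcal X=\mathcal X_N=\{(j/N)\sqrt{\log m}:|j|\le4N\}$.

More generally, a *guarded rule* is weighted BH with at most $K$ intervals whose cutoffs lie in $[-4\sqrt{\log m},4\sqrt{\log m}]$, and with weights $w_l\ge0$ satisfying

$$\sum_l w_l\,\bar M(I_l^h)\le m.\tag{2.2}$$

Its cutoffs and weights may be arbitrary functions of all the data. A group with weight zero makes no rejections.

### 2.3 Some Insights on Why the Band Works

This discussion is informal. Weak dependence of the tests already constrains the auxiliary statistics, since a variable of unit variance can have covariance above $a$ with only about $D/a^2$ tests. Resampling a typical $T_i$ therefore leaves $S_i$ unchanged and moves most other $S_j$ only slightly. Small movements can still change the size of a group drastically if many $S_j$ sit at its boundary, as in (1.3). The band counts those points in advance.

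## 3 Theoretical Properties of Guarded GAP

If the tests were independent of each other and of all the $S_i$, then $V(I,t)$ would be conditionally binomial with mean $G(t)M(I)$. The first theorem is a substitute for this fact.

**Theorem 1** *Assume (G1) and (G2). For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, with the following property. Let $I$ be a Borel set, $t,k\ge0$, $0<h\le1$ and $u\ge1$. Let $\bar t\ge1$ satisfy $C_\varepsilon\rho u^2\bar t^2(\bar t^2+h^{-2})\le1$, where $\bar t=\infty$ is allowed if $\rho=0$. Then*

$$\mathbb P\Big\{V(I,t)>(1+\varepsilon)G(t)k+\frac{C_\varepsilon Du^6}{h^2},\ \ M(I^h)\le k,\ \ \max_{i\in\mathcal H_0}|T_i|\le\bar t\Big\}\le e^{-u}.$$

The bound involves the realized size of the group. This matters because $M(I^h)$ need not concentrate, and can be far below its expectation.

**Theorem 2** *Assume (G1) and (G2). Let $0<h\le1$ and $\ell=\log(h^{-1}\log m)$, and suppose that $s=s_m$ satisfies*

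$$KD\ell^6=o(sh^2),\qquad \rho\,\ell^2(\log m)(\log m+h^{-2})=o(1).\tag{3.1}$$

*Then for every $\varepsilon>0$, uniformly over all such laws and all guarded rules,*

$$\mathbb P(\mathrm{FDP}>\alpha+\varepsilon,\ R\ge s)\to0.$$

*Hence $\limsup\mathrm{FDR}\le\alpha$ if $\mathbb P(R\ge s)\to1$, or if the rule is modified to reject nothing when $R<s$.*

**Remark 1** Guarded GAP makes at least as many rejections as BH, because a single group has weight one. Xia et al. (2020) work with $D=O(1)$, $\rho=(\log m)^{-2-\gamma}$ and at least of order $(\log m)^{3/2}$ strong signals. For these values and fixed $K$, (3.1) holds with $h=(\log m)^{-1/2}$. With a bounded spectrum and fixed $K$ and $h$, any $s\gg(\log\log m)^6$ suffices.

**Remark 2** Normality of each pair cannot replace joint normality. Let the $T_i$ be independent $N(0,1)$, let $U$ be an independent uniform variable, and put $S_i=\Phi^{-1}((p_i+U)\bmod 1)$. Each pair is standard bivariate normal. On the event $U\le G(t)$, however, every $i$ with $|T_i|\ge t$ falls in the small group $\{i:\Phi(S_i)\le2G(t)\}$.

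Joint asymptotic normality, in the following sense, is enough.

**Proposition 1** *Suppose that for $i\in\mathcal H_0$,*

$$(T_i,S_i)=(0,\zeta_i)+n^{-1/2}\sum_{k=1}^n\xi_{k,i}+\Delta_i,\qquad\max_i|\Delta_i|=o_{\mathbb P}(1/\log m).$$

*Here the $\zeta_i$ are constants, and the $n$ vectors $(\xi_{k,i})_{i\in\mathcal H_0}$ are independent and centered, with uniformly sub-exponential coordinates. Suppose that the normal vector with the same mean and covariance as the first two terms satisfies (G1) and (G2). If (3.1) holds, $1/\log m\le h\le1$ and $\log m=o(n^{1/26})$, then every guarded rule satisfies $\mathbb P(\mathrm{FDP}>\alpha+\varepsilon,\ R\ge s)\to0$ for every $\varepsilon>0$.*

The next result shows that a thin band costs almost nothing.

**Proposition 2** *Let $S_1,\dots,S_m$ be jointly normal with unit variances. Suppose $N\le m$ and $hN^2(\log m)^{3/2}\to0$, and fix $\alpha'\in(\alpha,1)$. With probability tending to one, guarded GAP at level $\alpha'$ with any $\mathcal X\supset\mathcal X_N$ makes at least as many rejections as GAP at level $\alpha$.*

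## 4 Limits of Unguarded Grouping

### 4.1 Ranks

Call a procedure *rank-based* if it uses only $T=(T_1,\dots,T_m)$ and the ranks of the $S_i$. Filtering at a quantile and weighting by quantile bins are examples.

Let $\mathcal P_{\rm ind}$ consist of the jointly normal laws with $T\sim N(\mu,I_m)$, and with $\mathrm{Var}(S_i)=1$ and $\mathrm{Cov}(T_i,S_i)=0$ for all $i$. The null hypotheses are $\mu_i=0$.

Power is measured in the usual two-groups model $\mathbb Q$. Its coordinates are independent, and for some $\pi\in(0,1)$ and $\mu_T,\mu_S>0$,

$$\theta_i\sim\mathrm{Bernoulli}(\pi),\qquad(T_i,S_i)\mid\theta_i\sim N\{\theta_i(\mu_T,\mu_S),I_2\}.$$

**Theorem 3** *Fix $m$ and $\mathbb Q$. Let $\delta$ be a rank-based procedure with $\mathrm{FDR}\le\alpha$ on $\mathcal P_{\rm ind}$. There is a randomized procedure $\delta'$, using $T$ alone, with two properties:*

1. *$\delta'$ has $\mathrm{FDR}\le\alpha$ whenever $T\sim N(\mu,I_m)$;*
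2. *under $\mathbb Q$, the pairs $(T,\delta')$ and $(T,\delta)$ have the same law.*

The case $\mu_T=\mu_S$ is Example 1 of Xia et al. (2020), with random signal locations.

**Corollary 1** *Let $\pi=m^{\vartheta-1}$ and $\mu_T=\mu_S=\sqrt{2q\log m}$, where $0<\vartheta<1$ and $(1-\vartheta)/2<q<1-\vartheta$. Every rank-based procedure with $\mathrm{FDR}\le\alpha$ on $\mathcal P_{\rm ind}$ has power at most $\alpha+o(1)$ under $\mathbb Q$. Some guarded rule, modified as in Theorem 2, has $\mathrm{FDR}\le\alpha$ on $\mathcal P_{\rm ind}$ for all large $m$ and has power tending to one.*

### 4.2 Grids

Let $\mathcal P(s)$ consist of the laws that satisfy (G1) and (G2) with $D=2$ and $\rho=0$, and that have exactly $s$ non-nulls, each with $T_i\sim N(5\sqrt{\log m},1)$.

**Theorem 4** *Fix $K\ge3$, $0<\vartheta<1$ and $\nu\ge0$. Let $s=\lceil m^\vartheta\rceil$, $N=m^{\nu+o(1)}$ and $\epsilon_0\le s/m$, and define*

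$$\nu^*(\vartheta)=\max\{\vartheta/4,\ 3\vartheta/2-1\}.$$

*(a) If $\nu<\nu^*(\vartheta)$, then $\limsup_m\sup_{\mathcal P(s)}\mathrm{FDR}_{\rm GAP}\le\alpha$.*

*(b) If $\nu>\nu^*(\vartheta)$, then $\sup_{\mathcal P(s)}\mathrm{FDR}_{\rm GAP}\to1$.*

Thus for $s\le m^{4/5}$ the grid may have about $s^{1/4}$ points and no more. The last result shows that the requirement on $sh^2$ in (3.1) is sharp up to the factor $\ell^6$ when $K$ and $D$ are bounded.

**Proposition 3** *Let $K\ge3$, $1\le s=o(m)$, $\epsilon_0\le s/m$ and $\mathcal X=[-4\sqrt{\log m},4\sqrt{\log m}]$. If $sh^2\to0$, then the largest FDR of guarded GAP over $\mathcal P(s)$ tends to one.*

**Remark 3** Both failures occur with exactly independent tests. Both also occur in the two-sample model (1.2), with $c$ depending on the coordinate and with sparse means. They do not contradict the earlier results for fixed $N$. The condition on $\epsilon_0$ says that the floor does not exceed the true signal proportion, and part (a) does not use it.

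## 5 Discussion

An auxiliary statistic that is uncorrelated with its own test can be used safely at resolutions coarser than about $R^{-1/2}$, whatever its other covariances. The guard band enforces this resolution while leaving the search for cutoffs and weights free.

The results have several limitations. The FDR guarantees are asymptotic, the constants have not been optimized, and we have not studied the choice of $h$ numerically. The powers $u^6$ in Theorem 1 and $n^{1/26}$ in Proposition 1 are not claimed to be sharp. The negative results concern the worst case, which involves tight clusters of auxiliary statistics. Finally, the theory covers only asymptotically linear statistics. It is open whether a similar correction applies to nonlinear weights such as those of Sengupta and Janson (2026).

## Appendix A: Proofs

### A.1 Technical Lemmas

In Lemmas 1–3 and Section A.2, all indices belong to $\mathcal H_0$, and (G1) and (G2) are assumed.

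**Lemma 1** *If $\mathrm{Var}(W)\le1$, $a>0$ and $a^2\ge2\rho$, then at most $2D/a^2$ indices satisfy $|\mathrm{Cov}(T_i,W)|>a$.*

**Proof:** Suppose there are $n$ such indices, and let $\sigma_i$ be the signs of their covariances. By Cauchy–Schwarz, $n^2a^2\le\mathrm{Var}(\sum\sigma_iT_i)\le n(D+\rho n)$. ∎

Given such an $a$, define

$$\Gamma_j=\{i\ne j:\ |\mathrm{Cov}(T_i,S_j)|>a\ \text{ or }\ |\mathrm{Cov}(T_i,T_j)|>a\},\qquad Q=4D/a^2.$$

Then $|\Gamma_j|\le Q$. For index sets $U$ and $A$, put $U_A=\{j\in U:\Gamma_j\cap A=\emptyset\}$. Call $A$ *separated* if $\Gamma_j\cap A=\emptyset$ for every $j\in A$.

The next bound does not depend on $|U|$. Its proof is a fingerprint argument in the style of Kleitman and Winston (1982).

**Lemma 2** *Let $\mathcal F(U)$ be the family of $r$-element sets $A$ with $A\subset U_A$ and $|U_A|\le k$. For $0<\eta\le1$,*

$$|\mathcal F(U)|\le\{(1+\eta)k+2r^2Q/\eta\}^r/r!.$$

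**Proof:** Given $A\in\mathcal F(U)$, build a set $F\subset A$, starting from $F=\emptyset$. Suppose $|U_F|>(1+\eta)k$. Then at least $\eta|U_F|/2$ indices $j\in U_F$ lie outside $U_A$, and for each of them $\Gamma_j$ meets $A\setminus F$. So some $i\in A\setminus F$ belongs to $\Gamma_j$ for at least $\eta|U_F|/(2r)$ indices $j\in U_F$. Add this $i$ to $F$ and repeat.

By double counting, at most $2rQ/\eta$ indices $i$ have the stated property, and they are determined by $U$ and $F$. The process stops after some $q\le r$ steps, because $|U_A|\le k$. At that point $A\setminus F\subset U_A\subset U_F$ and $|U_F|\le(1+\eta)k$. Hence

$$|\mathcal F(U)|\le\sum_{q=0}^r(2rQ/\eta)^q\,\frac{\{(1+\eta)k\}^{r-q}}{(r-q)!}.$$

The claim follows from $r!/(r-q)!\le\binom rq r^q$. ∎

The next lemma bounds a moment by resampling, an approach also used in adaptive data analysis (Dwork et al., 2015).

**Lemma 3** *Let $r\ge1$ be an integer, $b\ge1$ and $\eta,h\in(0,1]$. Put $a=\eta/\{8rb(b+1/h)\}$ and assume $a^2\ge2\rho$. Let $B\subset[-b,b]$ have standard normal probability $\tau$. Let $X_r$ be the number of separated $r$-element subsets of $\{i:T_i\in B,\ S_i\in I\}$. Then*

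$$\mathbb E[X_r;\,M(I^h)\le k]\le\frac2{r!}\Big[e^\eta\tau\{(1+\eta)k+2r^2Q/\eta\}\Big]^r.$$

**Proof:** Fix a separated $A$ with $|A|=r$. The covariance matrix $\Sigma_A$ of $T_A$ satisfies $\|\Sigma_A-I_r\|\le ra\le\eta/(8b^2)$. On $[-b,b]^r$, the ratio of the density of $T_A$ to the standard normal density is at most $(1-ra)^{-r/2}\exp(r^2ab^2/2)\le e^{\eta r}$. Thus

$$\mathbb P(T_A\in B^r)\le(e^\eta\tau)^r.$$

Let $T_A'$ be a copy of $T_A$, independent of everything else. With $c_j=\mathrm{Cov}(T_A,S_j)$, set

$$S_j'=S_j+c_j^\top\Sigma_A^{-1}(T_A'-T_A).$$

The vector $S'$ has the same law as $S$ and is independent of $T_A$.

If $\Gamma_j\cap A=\emptyset$, every entry of $c_j$ is at most $a$ in absolute value. For $j\in A$ this uses (1.1). Therefore, when $T_A\in B^r$ and $|T_A'|_2^2\le2r$, each such $j$ satisfies

$$|S_j'-S_j|\le a\sqrt r\cdot\tfrac87\cdot(b+\sqrt2)\sqrt r\le4rab\le h/2.$$

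Let $U'=\{j:S_j'\in I^{h/2}\}$ and $U=\{j:S_j\in I^{h/2}\}$, and let

$$E_A=\{T_A\in B^r,\ S_A\in I^r,\ M(I^h)\le k\}.$$

On $E_A\cap\{|T_A'|_2^2\le2r\}$ we have $A\subset U'_A\subset\{j:S_j\in I^h\}$, so $A\in\mathcal F(U')$. Since $\mathbb P(|T_A'|_2^2\le2r)\ge1/2$,

$$\mathbb P(E_A)\le2\,\mathbb P(T_A\in B^r)\,\mathbb P\{A\in\mathcal F(U)\}.$$

Sum over $A$ and apply Lemma 2. ∎

Taking $r=\eta=1$ gives, for an absolute constant $C$,

$$\mathbb E\big[\,|\{i:T_i\in B,\ S_i\in I\}|;\ M(I^h)\le k\big]\le C\tau(k+Db^4/h^2),\tag{A.1}$$

provided $128\rho b^2(b+1/h)^2\le1$.

We also use the Gaussian isoperimetric inequality (Borell, 1975). If $\gamma$ is a standard Gaussian measure and $E_\kappa$ is the set of points within Euclidean distance $\kappa$ of some point of $E$, then $\gamma(E_\kappa)\ge\Phi\{\Phi^{-1}(\gamma(E))+\kappa\}$. In particular, an $L$-Lipschitz function exceeds its median by more than $Lx$ with probability at most $\Phi(-x)$.

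**Lemma 4** *If $\gamma(E)\le\Phi(-x)$ and $0<\kappa\le x$, then $\gamma(E)\le e^{-\kappa x/2}\gamma(E_\kappa)$.*

**Proof:** Write $\gamma(E)=\Phi(-y)$ with $y\ge x$. Then $\gamma(E_\kappa)\ge\int_y^\infty\phi(z-\kappa)\,dz\ge e^{\kappa y-\kappa^2/2}\Phi(-y)$. ∎

The last lemma uses a rotation argument of the kind in Kane (2011). By *cells* we mean the $8N+2$ intervals cut out by $\mathcal X_N$.

**Lemma 5** *Under the conditions of Proposition 2, for every $\varepsilon>0$, with probability tending to one $\bar M(I^h)\le(1+\varepsilon)\bar M(I)$ for all unions $I$ of cells. The same holds for $M$ if only the null $S_i$ are assumed jointly normal with unit variances.*

**Proof:** The two cases have the same proof. Let $I$ be a cell with finite left endpoint $\lambda$, and put $J=(\lambda-h,\lambda]$. The length of $I$ is at least $1/N$.

Let $X,Y$ be independent copies of $S-\mathbb ES$, and set $S(z)=\mathbb ES+X\cos z+Y\sin z$. For each $z$, $S(z)$ has the law of $S$. Its derivative $\dot S(z)$ is independent of it and has standard normal coordinates. So the function

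$$f(z)=\frac{|\{j:S_j(z)\in J,\ \dot S_j(z)\ge1\}|}{|\{j:S_j(z)\in I^h\}|\vee1}\in[0,1]$$

has expectation $\Phi(-1)\,\mathbb E[\bar M(J)/\{\bar M(I^h)\vee1\}]$ for every $z$.

Put $\Lambda=3\sqrt{\log m}$ and $z_0=1/(2N\Lambda)$. Outside an event of probability at most $m^{-3}$, all $X_j^2+Y_j^2\le\Lambda^2$. The first two derivatives of every $S_j(z)$ are then bounded by $\Lambda$.

Suppose $j$ is counted in the numerator at some time in $[0,z_0]$. Then $\dot S_j\ge1/2$ on all of $[0,z_0]$, and $S_j$ moves by at most $1/(2N)$. So $j$ is counted for a total time at most $2h$. Once counted, it stays in $I^h$ until time $z_0$.

Order these indices by the infimum of the times at which they are counted. The $n$th contributes at most $2h/n$ to $\int_0^{z_0}f$. Hence $\int_0^{z_0}f\le2h(1+\log m)$. Right endpoints are symmetric, and we obtain

$$\mathbb E\,\frac{\bar M(I^h\setminus I)}{\bar M(I^h)\vee1}\le C\{hN(\log m)^{3/2}+m^{-3}\}.$$

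Markov's inequality and a union bound prove the claim for all cells. Summing over cells proves it for unions. ∎

### A.2 Proof of Theorem 1

We may assume $t\le\bar t$. Put

$$\eta=\varepsilon/12,\quad r=\lceil3u/\eta\rceil,\quad b=\min(t+C_1\sqrt u,\ \bar t),\quad B=\{z:t\le|z|\le b\},$$
$$x=C_2u/h,\qquad y=C_3Du^4/h^2,\qquad v=G(t)k+C_4Du^6/h^2.$$

The constants $C_1,\dots,C_4\ge1$ depend only on $\varepsilon$ and are chosen in this order. The letter $C$ may depend on $\varepsilon$ and on constants already chosen.

Take $a$ as in Lemma 3. For large $C_\varepsilon$, the condition on $\rho$ justifies every use of Lemma 1, Lemma 3 and (A.1) below. We have

$$Q\le CDu^2b^4/h^2,\qquad G(t)b^4\le Cu^2.\tag{A.2}$$

Let $E=\{M(I^h)\le k\}$. Call $j$ *crowded* if more than $y$ indices $i\in\Gamma_j$ have $|T_i|\ge t$. We split the indices counted by $V(I,t)$ into three classes.

**Step 1: indices with $b<|T_i|\le\bar t$.** This class is empty unless $b=t+C_1\sqrt u$. Apply (A.1) to the shells $b+l<|z|\le(b+l+1)\wedge\bar t$ for $l\ge0$. Since $G(z+z')\le G(z)e^{-z'^2/2}$ for $z,z'\ge0$, the expected size of the class on $E$ is at most

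$$C\sum_{l\ge0}G(b+l)\{k+D(b+l+1)^4/h^2\}\le Ce^{-C_1^2u/4}\,v,$$

with $C$ absolute. For large $C_1$, the probability that $E$ occurs and the class has more than $\eta v$ members is at most $e^{-u}/3$.

**Step 2: crowded indices with $T_j\in B$.** We first show that, whatever $C_2$ is, a large enough $C_3$ gives

$$\mathbb P(j\text{ is crowded}\mid T_j=z)\le\Phi(-x),\qquad z\in B.\tag{A.3}$$

If $t\le C_1\sqrt u$, then $Q\le y$ by (A.2), and no index is crowded.

Otherwise $t\ge1$ and $b\le2t$. Put $T_i^\circ=T_i-\mathrm{Cov}(T_i,T_j)T_j$, and note that $T^\circ$ is independent of $T_j$. By Lemma 1, all but $32D$ indices have $|\mathrm{Cov}(T_i,T_j)|\le1/4$. For these indices, $|T_i|\ge t$ implies $|T_i^\circ|\ge t/2$. So the number of $i\in\Gamma_j$ with $|T_i|\ge t$ is at most $32D+16f^2/t^2$, where

$$f^2=\sum_{i\in\Gamma_j}(|T_i^\circ|-t/4)_+^2.$$

The covariance matrix of $(T_i^\circ)_{i\in\Gamma_j}$ has norm at most $D+\rho Q\le3D$. Thus $f$ is a $\sqrt{3D}$-Lipschitz function of a standard normal vector. Also $\mathbb Ef^2\le Qe^{-t^2/32}\le CDu^2/h^2$. With probability at least $1-\Phi(-x)$, we therefore have $f\le(2\mathbb Ef^2)^{1/2}+x\sqrt{3D}$, and the count is at most $CDu^2/h^2\le y$. This proves (A.3).

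Given $T_j=z$, all the variables are affine functions of a standard normal vector, and each $S_i$ is $1$-Lipschitz. The $h/4$-neighborhood of the event $\{S_j\in I\}\cap E$ is therefore contained in $\{S_j\in I^{h/4},\ M(I^{3h/4})\le k\}$. By (A.3) and Lemma 4,

$$\mathbb P(j\text{ crowded},\ S_j\in I,\ E\mid T_j=z)\le e^{-C_2u/8}\,\mathbb P\{S_j\in I^{h/4},\ M(I^{3h/4})\le k\mid T_j=z\}.$$

Integrate over $z\in B$ and sum over $j$. Apply (A.1) to the set $I^{h/4}$ with band $h/2$, and then (A.2). The expected size of this class on $E$ is at most $Ce^{-C_2u/8}v$, with $C$ independent of $C_2$, $C_3$ and $C_4$. For large $C_2$, the probability that $E$ occurs and the class has more than $\eta v$ members is at most $e^{-u}/3$.

**Step 3: uncrowded indices with $T_j\in B$.** Let $n$ be their number. Join two of them, $i$ and $j$, if $i\in\Gamma_j$ or $j\in\Gamma_i$. This graph has at most $ny$ edges, so at least $(1-\eta)n$ vertices have degree at most $2y/\eta$.

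By (A.2), we can choose $C_4$ so that

$$r(2y/\eta+1)\le\eta v,\qquad 2G(t)r^2Q/\eta\le C_4Du^6/h^2.$$

If $n\ge v$, choosing nonadjacent vertices of low degree one at a time gives $X_r\ge\{(1-2\eta)n\}^r/r!$. Lemma 3 gives $\mathbb E[X_r;E]\le2(e^{2\eta}v)^r/r!$. Since $1-2\eta\ge e^{-3\eta}$, Markov's inequality yields

$$\mathbb P(n\ge e^{6\eta}v,\ E)\le2e^{-\eta r}\le e^{-u}/3.$$

Finally $e^{6\eta}+2\eta\le1+\varepsilon$, so the three steps prove the theorem. ∎

### A.3 Proof of Theorem 2

We first make Theorem 1 uniform. For large $m$, outside an event of probability at most $Ch^4(\log m)^{-3}+1/m$,

$$V(I,t)\le(1+\varepsilon)G(t)M(I^h)+CD\ell^6/h^2\tag{A.4}$$

for all $t\ge0$ and all intervals $I$ whose finite endpoints lie in $[-5\sqrt{\log m},5\sqrt{\log m}]$.

To see this, let $(1+\eta)^3=1+\varepsilon$ and $\bar t=2\sqrt{\log m}$. Then $\mathbb P(\max_{\mathcal H_0}|T_i|>\bar t)\le1/m$, so only $t\le\bar t$ matters. Round the three parameters as follows.

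- Enlarge $I$ to a closed interval $J\subset I^{h/2}$ with finite endpoints in $(h/2)\mathbb Z$.
- Round $G(t)$ up to an integer power of $1+\eta$.
- Round $M(J^{h/2})$, which is at most $M(I^h)$, up to a number $k$ that is zero or an integer power of $1+\eta$.

There are $O(h^{-2}\log^3m)$ possible triples. Apply Theorem 1 to each, with accuracy $\eta$, band $h/2$ and $u=6\ell$. The second part of (3.1) permits this, and a union bound gives (A.4).

Now consider a guarded rule. A rejected hypothesis in $I_l$ has $p_i\le\tau_l=\min(1,\alpha Rw_l/m)$. By (A.4),

$$V\le(1+\varepsilon)\sum_l\tau_lM(I_l^h)+CKD\ell^6/h^2.\tag{A.5}$$

The sum is at most $\alpha R$ by (2.2), and the last term is $o(s)$ by (3.1). ∎

### A.4 Proofs of Propositions 1 and 2

**Proof of Proposition 1:** It suffices to show that (A.4) holds with probability tending to one for endpoints in $[-4\sqrt{\log m},4\sqrt{\log m}]$. We use Lindeberg's method with the log-sum-exp smoothing familiar from Chernozhukov et al. (2013).

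Fix $\eta\in(0,1)$, and put $\kappa=1/(8\log m)\le h/8$. Consider the $O(h^{-2}\log^2m)$ pairs $(J,t)$ of the following form. The interval $J$ is closed, with finite endpoints in $(h/8)\mathbb Z$ of size at most $4\sqrt{\log m}+1$. The threshold satisfies $t\le\bar t=2\sqrt{\log m}$, and $G(t)$ is an integer power of $1+\eta$.

For each pair choose functions $\psi_1,\psi_2$ with values in $[0,1]$, whose derivatives of order $j\le3$ are $O(\kappa^{-j})$, such that:

- $\psi_1(z,w)$ is $0$ on $\{|z|\ge t,\ w\in J\}$ and is $1$ outside $\{|z|\ge t-\kappa,\ w\in J^\kappa\}$;
- $\psi_2(w)$ is $0$ on $J^{5h/8}$ and is $1$ outside $J^{3h/4}$.

With $x=CD\ell^6/h^2$ for a large $C$, define

$$F=\log\Big\{1+\sum_{i\in\mathcal H_0}m^{-\psi_1(T_i,S_i)}\Big\}-\log\Big\{x+(1+\eta)^2G(t)\sum_{i\in\mathcal H_0}m^{-\psi_2(S_i)}\Big\}.$$

The first expression in braces is at most $2+V(J^\kappa,(t-\kappa)_+)$. Moreover $G((t-\kappa)_+)/G(t)\to1$ uniformly in $t\le\bar t$. So for the normal vector, (A.4) with accuracy $\eta$ and band $h/2$ gives $F\le0$ outside its exceptional event.

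Let $\chi$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[\eta,\infty)$. For a log-sum-exp function, the absolute partial derivatives of each order up to three have a bounded sum. By the chain rule, the absolute third partial derivatives of $\chi(F)$ sum to $O\{(\kappa^{-1}\log m)^3\}=O(\log^6m)$.

The maximum norm of each vector $(\xi_{k,i})_i$, and of its normal counterpart, has third moment $O(\log^3m)$. Replacing the summands one at a time therefore changes $\mathbb E\chi(F)$ by $O(n^{-1/2}\log^9m)$. For the statistics without the remainders $\Delta_i$, it follows that $F\le\eta$ for all pairs, except with probability

$$O(1/\log m+m^{-1}\log^4m+n^{-1/2}\log^{13}m)=o(1).$$

Marking their counts by $\circ$, we then have

$$V^\circ(J,t)\le e^\eta\big[x+(1+\eta)^2G(t)\{1+M^\circ(J^{3h/4})\}\big].$$

With probability tending to one, $\max_i|\Delta_i|\le\kappa/2$. Given $I$, choose $J$ with $I^{h/16}\subset J\subset I^{3h/16}$. Then $V(I,t)\le V^\circ(J,(t-\kappa)_+)$ and $M^\circ(J^{3h/4})\le M(I^h)$. Rounding the threshold and taking $\eta$ small gives (A.4) for $t\le\bar t$. Larger $t$ follow by monotonicity, since $mG(\bar t)\le1$. ∎

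**Proof of Proposition 2:** Apply Lemma 5 with $1+\varepsilon=\alpha'/\alpha$. For every grouping from $\mathcal X_N$, each weight (2.1) is then at least $\alpha/\alpha'$ times the corresponding weight of GAP. ∎

### A.5 Proofs of Theorem 3 and Corollary 1

**Step 1: simulating the ranks from $T$.** Under $\mathbb Q$, the variable $A_i=|S_i-\mu_S/2|$ has the same law for $\theta_i=0$ and $\theta_i=1$. It is therefore independent of $(\theta_i,T_i)$.

Let $F(z)=\mathbb Q(\theta_i=1\mid T_i=z)$ and $g(A)=1/(1+e^{-\mu_SA})$. Then

$$H(z,A):=\mathbb Q(S_i>\mu_S/2\mid T_i=z,\ A_i=A)=1-g(A)+\{2g(A)-1\}F(z).$$

This function is continuous and increasing in $z$.

Draw fresh copies of the $A_i$, and uniform variables $U_i$, independently of each other and of $T$. Put $S_i^*=A_i$ if $U_i<H(T_i,A_i)$, and $S_i^*=-A_i$ otherwise. Let $\delta'$ be $\delta$ applied to $T$ and the ranks of $S^*$. Under $\mathbb Q$, the vector $(T,S^*+\mu_S/2)$ has the law of $(T,S)$. This proves the second property.

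**Step 2: validity of $\delta'$.** Let $T\sim N(\mu,I_m)$ and condition on all $(A_i,U_i)$. Almost surely the $A_i$ are positive and distinct, and $S_i^*=A_i\,\mathrm{sign}(T_i-\lambda_i)$ for constants $\lambda_i\in[-\infty,\infty]$.

For $L>0$, put $W_i=e^{LA_i}(T_i-\lambda_i)$ if $\lambda_i$ is finite, and $W_i=-e^{LA_i}\mathrm{sign}(\lambda_i)$ otherwise. For almost every $T$, the vectors $W$ and $S^*$ have the same ranks once $L$ is large.

Write $W_i=a_i+b_iT_i$. Let $Z_0$ be an independent standard normal variable. For small $\sigma>0$, set

$$Z=(1-\sigma^2|b|_2^2)^{1/2}Z_0-\sigma\sum_jb_j(T_j-\mu_j),\qquad\tilde S_i=\frac{Z+\sigma W_i}{(1-\sigma^2b_i^2)^{1/2}}.$$

The coefficient of $T_i$ in $\tilde S_i$ vanishes, and $\mathrm{Var}(\tilde S_i)=1$. So the law of $(T,\tilde S)$ belongs to $\mathcal P_{\rm ind}$, and $\delta$ has FDR at most $\alpha$ under it.

As $\sigma\to0$, we have $(\tilde S_i-\tilde S_j)/\sigma\to W_i-W_j$. Letting $\sigma\to0$ and then $L\to\infty$, the ranks of $\tilde S$ equal those of $S^*$ with probability tending to one. Hence the conditional FDR of $\delta'$ is at most $\alpha$. Theorem 3 follows. ∎

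**Proof of Corollary 1:** Fix $\eta\in(0,1/2)$ and let $n_\eta=|\{i:F(T_i)>\eta\}|$. Given $\theta_i=1$, the log-odds of $F(T_i)$ equal $(\vartheta-1+q)\log m+O_{\mathbb P}(\sqrt{\log m})$, which tends to $-\infty$. Therefore

$$\mathbb En_\eta\le\eta^{-1}m\pi\,\mathbb Q\{F(T_1)>\eta\mid\theta_1=1\}=o(m\pi).$$

Let $R'$ be the number of rejections of $\delta'$. Given $T$ and the randomization, $\theta_i$ has mean $F(T_i)$. So on the event $\{R'\ge\eta m\pi,\ n_\eta\le\eta^2m\pi\}$, the conditional mean of the FDP of $\delta'$ is at least $1-2\eta$. Thus

$$\mathbb Q(R'\ge\eta m\pi)\le\alpha/(1-2\eta)+o(1).$$

The number of rejections of $\delta$ has the same law as $R'$. The power of $\delta$ is therefore at most $\alpha/(1-2\eta)+\eta+o(1)$, and $\eta$ is arbitrary.

For the second claim, take $h=1$ and $I=(\mu_S-(\log m)^{1/4},\infty)$. Put weight $m/\{\bar M(I^1)\vee1\}$ on $I$ and zero elsewhere. Use level $\alpha/2$, and reject nothing if $R<\log m$. By Theorem 2, the FDR is at most $\alpha$ on $\mathcal P_{\rm ind}$ for large $m$.

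Under $\mathbb Q$ we have $\mathbb E\bar M(I^1)\le m^\vartheta+m^{1-q+o(1)}$. All but a vanishing fraction of the signals have $S_i\in I$ and $p_i\le m^{-q+o(1)}$. Since $1-2q<\vartheta$, these signals satisfy $p_i\bar M(I^1)=o_{\mathbb P}(m^\vartheta)$ uniformly. They are therefore all rejected with probability tending to one. ∎

### A.6 Proofs of Theorem 4 and Proposition 3

**Step 1: Theorem 4(a).** Uniformly on $\mathcal P(s)$, BH rejects all $s$ non-nulls with probability tending to one, and then GAP has $R\ge s$.

Apply (A.5) with $h=m^{-\omega}$, where $0<\omega<\vartheta/2$. Its last term is $o(s)$. The weights of GAP satisfy $\sum_l\tau_lM(I_l)\le\alpha R$, so it remains to replace $I_l^h$ by $I_l$.

If $\nu<\vartheta/4$, choose $\omega>2\nu$ and use Lemma 5. If $\nu<3\vartheta/2-1$, choose $\omega>1+\nu-\vartheta$. The expected number of null $S_i$ within $h$ of a grid point is then $O(mNh)=o(s)$. In both cases $\mathrm{FDP}\le\alpha+o_{\mathbb P}(1)$, uniformly on $\mathcal P(s)$.

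**Step 2: a block construction.** Let $k/s\to\infty$ and $nk=o(m)$. Partition the indices into blocks $B_1,\dots,B_n$ of size $k$ and a remaining block $B_0$, which contains the $s$ non-nulls. Let $\mu_i=5\sqrt{\log m}$ on the non-nulls and $\mu_i=0$ elsewhere. Put $c_j=|B_j|^{-1/2}$, and let the $X_i$ be independent standard normal variables. For $i\in B_j$, use either of two models:

- *Independent tests:* $T_i=\mu_i+X_i$ and $Z_j=-c_j\sum_{i\in B_j}X_i$.
- *Two independent samples:* $T_i=\mu_i+(1-c_j^2)^{1/2}X_i-c_jZ_j$, where the $Z_j$ are further independent standard normal variables.

In both models the $Z_j$ are independent $N(0,1)$. Set

$$S_i=(Z_j+c_jT_i)/(1-c_j^2)^{1/2},\qquad i\in B_j.\tag{A.6}$$

The first model is a block version of (1.3). The second is (1.2) with $X_i'=Z_j$. Since $\mathrm{Cov}(T_i,Z_j)=-c_j$, condition (G1) holds. Also $\|\mathrm{Cov}(T)\|\le2$, so both laws belong to $\mathcal P(s)$.

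Let $G(t_0)=\alpha/2$. Below, either $n=1$, or $k\ge m^\vartheta$ and $n\le m$. In both cases $\max_i|T_i-\mu_i-X_i|=o_{\mathbb P}(1)$. By Hoeffding's inequality, the following hold with probability tending to one for some constant $c_*>0$:

- every block $B_j$ with $j\ge1$ has at least $c_*k$ indices with $T_i>t_0+1$;
- in every block, at least a quarter of the $p$-values exceed $1/2$.

Suppose that some admissible grouping has a middle interval $I_2$ with

$$\{i:S_i\in I_2\}=\{i\in B_j:T_i>z\},\qquad\bar M(I_2^h)\le\tfrac32\bar M(I_2),\tag{A.7}$$

for some $j\ge1$ and $z\in[t_0,t_0+1]$. Write $m_2=\bar M(I_2)\ge c_*k$.

All $p$-values in this group are below $\alpha/2$, so $o_2=(1-\epsilon_0)/\epsilon_0\ge m/(2s)$. In the groupings below, the other two groups are unions of whole blocks and of the rest of $B_j$. Hence $o_1,o_3\le1$. For large $m$, (2.1) gives

$$w_2\ge\frac{m}{\bar M(I_2^h)+4s}\ge\frac m{2m_2}.$$

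All $m_2$ weighted $p$-values of the group are then at most $\alpha m_2/m$. So this grouping makes at least $m_2$ rejections, and so does the reported one. Therefore $\mathrm{FDP}\ge1-s/(c_*k)\to1$. It remains to produce (A.7). Write $c=k^{-1/2}$.

**Step 3: Theorem 4(b).** Here $h=0$. Since $\nu^*<\vartheta/2$, we can choose $\nu'$ with $\nu^*<\nu'<\min(\nu,\vartheta/2)$. The grid contains a regular subgrid with mesh $\Delta\asymp m^{-\nu'}$. Take

$$k=\lceil s\log m\rceil,\qquad n=\big\lfloor\min(1/\Delta,\ m/k)/\log m\big\rfloor.$$

With probability tending to one, all $|Z_j|$ and $|T_i|$ are at most $\log m$. By (A.6), every $S_i$ is then within $O(c\log m)=o(\Delta)$ of the $Z_j$ of its block.

Call a block $j\ge1$ *cut* if some subgrid point $\lambda\in[0,1]$ satisfies

$$z:=\{(1-c^2)^{1/2}\lambda-Z_j\}/c\in[t_0,t_0+1].$$

Blocks are cut independently, each with probability of order $c/\Delta=o(1)$. Since $\nu'>\nu^*$,

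$$nc/\Delta=m^{\min(2\nu',\ 1-\vartheta+\nu')-\vartheta/2+o(1)}\to\infty.$$

So some block is cut with probability tending to one.

Condition on the index $j$ of the first cut block and on $Z_j$. Each other $Z_{j'}$, including $Z_0$, has conditional density at most one for large $m$. With probability $1-O(n\Delta)\to1$, none lies within $3\Delta$ of $Z_j$. Then $I_2=(\lambda,\lambda+\Delta]$ satisfies (A.7), and its endpoints split no other block.

**Step 4: Proposition 3.** Take $n=1$, and choose $k$ with $k/s\to\infty$, $kh^2\to0$ and $k=o(m)$. Let $I_2=(\lambda,\lambda']$, where

$$\lambda=(Z_1+ct_0)/(1-c^2)^{1/2},\qquad\lambda'=\max_{i\in B_1}S_i.$$

The two blocks lie within $o_{\mathbb P}(1)$ of the independent normal variables $Z_0$ and $Z_1$. So with probability tending to one, the cutoffs belong to $\mathcal X$ and all of $B_0$ lies on one side of $I_2^h$. In that case $\bar M(I_2)$ counts the $i\in B_1$ with $T_i>t_0$, and $\bar M(I_2^h)$ counts those with $T_i>t_0-h\sqrt{k-1}$. Since $h\sqrt k\to0$, the ratio of the two counts tends to one in probability. Thus (A.7) holds with $z=t_0$. ∎
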